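# Universal Approximation by a Neural Preference Function: A Proof from a Single Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*— The comparative neural network (CmpNN) ties its weights so that exchanging the two input objects exchanges the two outputs. Rigutini, Papini, Maggini, and Scarselli showed that it can approximate any function with this symmetry that an ordinary three-layer network can approximate. We give a five-sentence proof that assembles no approximating network and estimates no error. Modulo limits of CmpNNs, the exchange reverses the sign of each neuron, and hence of the target. Since it also fixes the target, the target is congruent to zero. The original proof tacitly assumes that the exchange preserves the norm, whereas we assume only that it is continuous. A counterexample shows that the theorem is false if no such condition is imposed.**

***Index Terms*— Equivariance, neural networks, preference learning, universal approximation.**

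## I. Introduction

A preference function compares two objects, and its verdict should not depend on which one is presented first. A neural network can be made to obey this requirement by sharing weights. However, sharing removes free parameters, so one has to check that no admissible function has been put out of reach. For the CmpNN, the comparator of the SortNet ranking algorithm, this is the content of [1, Theorem 1]. That theorem is abstract: it transfers universality from ordinary networks to CmpNNs without specifying the activation function, the class of targets, or the norm.

In this paper, the theorem is derived from one observation: a single neuron plus its mirror image is a CmpNN. The rest of the proof is that a linear relation survives sums and limits.

Two qualifications are needed. First, the statement printed in [1] allows any norm, and in that literal form it is false. We prove it under a weakened form of the assumption that its proof uses, and we show that every true instance of the printed statement follows. Second, the earlier proofs are already short, so the saving is modest. It consists in removing the construction and the error estimate, while the underlying algebra is still that of symmetrization.

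Section II recalls the known proofs. Section III describes the architecture and proves the theorem. Section IV examines the hypothesis on the norm and compares the arguments, and Section V concludes.

## II. Related Works

The proofs known to us follow two approaches. The first is *symmetrization*. Rigutini *et al.* [1] approximate half of the target, double the hidden layer, identify the function computed by the added half, and bound the two resulting errors. Yarotsky [2, Propositions 2.1 and 2.2] gives the averaging argument for compact groups in the uniform norm. Ravanbakhsh [3] shows that, for a finite group, the averaged network is a weight-sharing network with one hidden layer. A recent statement for finite groups is [4, Lemma 3.2]. Averaging is the simplest earlier proof that we know at the generality of [1], and it is the closest to ours.

The second approach is the *reduction to one output*, used by Sannai *et al.* [5]. In the present setting, it approximates the first output and obtains the second by exchanging the inputs. This works well in the uniform norm, but it requires the norm to control the outputs separately (see Example 2).

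Our proof combines two standard ideas. Testing a closed linear condition on single neurons is familiar from Cybenko's work [6]. The sign argument is the order-two case of the fact that, in characteristic zero, the invariants of a finite group embed in its coinvariants [7, Ch. III].

The counterexample of Section IV also has precedents. Wang *et al.* [8] show, for linear classifiers, that equivariance can be harmful when the data distribution is not symmetric. The restrictions on an equivariant network at a self-symmetric input are well known (see, e.g., [9]).

## III. Preference Approximation with the CmpNN

We consider functions $f=(f_\succ,f_\prec):\mathbb R^{2d}\to\mathbb R^2$ of two objects $x,y\in\mathbb R^d$. The *mirror* of $f$ is

$$f^*(x,y)=\bigl(f_\prec(y,x),\,f_\succ(y,x)\bigr).$$

The mirror is linear and $f^{**}=f$. The constraint $k_\succ(x,y)=k_\prec(y,x)$ on a preference function reads $k^*=k$.

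### A. CmpNN Architecture

Fix an activation function $\sigma$. As in [1, Theorem 1], the output layer is linear. A *unit* is either a constant $(b_\succ,b_\prec)$ or the contribution of one hidden neuron,

$$u(x,y)=(w_\succ,w_\prec)\,\sigma(v_x\cdot x+v_y\cdot y+b).$$

A *network* is a finite sum of units.

The sharing rules of [1] pair each hidden neuron with a dual one, and require that:

1. the dual has the input weights $v_x$ and $v_y$ exchanged;
2. the dual has the output weights $w_\succ$ and $w_\prec$ exchanged;
3. the two neurons have equal biases, and so do the two outputs.

Thus, the dual of $u$ is $(w_\prec,w_\succ)\,\sigma(v_y\cdot x+v_x\cdot y+b)$, which is $u^*$. Likewise, the permitted output biases are the sums $u+u^*$ with $u$ constant. Hence, the CmpNNs compute exactly the linear space

$$\mathcal C=\operatorname{span}\{\,u+u^* : u \text{ is a unit}\,\}. \tag{1}$$

In particular, $h^*=h$ for every $h\in\mathcal C$.

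### B. Approximation Capability

Let $\mathcal F$ be any set of functions $\mathbb R^{2d}\to\mathbb R^2$. So that errors can be measured, the norm $\|\cdot\|$ is understood to be defined on the span of $\mathcal F$ and the networks. We allow it to vanish on nonzero functions and to take the value $+\infty$, as integral norms may do. The networks are *universal* on $\mathcal F$ if each member of $\mathcal F$ is a limit of networks.

Put $\overline{\mathcal F}=\{k\in\mathcal F:k^*=k\}$, and let $\mathcal V$ be the span of $\overline{\mathcal F}$ and the networks. The mirror maps $\mathcal V$ into itself. It is *continuous* if $\|f_n\|\to0$ implies $\|f_n^*\|\to0$ for $f_n\in\mathcal V$. This holds, in particular, if the norm is *invariant*, i.e., $\|f^*\|=\|f\|$.

*Theorem 1:* Suppose that the networks are universal on $\mathcal F$ and that the mirror is continuous. Then, for every $k\in\overline{\mathcal F}$ and every $\varepsilon>0$, some CmpNN $h$ satisfies $\|k-h\|\le\varepsilon$.

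*Proof:* Let the subspace $\mathcal L$ be the closure of $\mathcal C$ in $\mathcal V$, and write $f\equiv g$ when $f-g\in\mathcal L$. By (1), the relation

$$f^*\equiv -f$$

holds for every unit. It passes to sums, because the mirror is linear, and to limits, because the mirror is continuous and $\mathcal L$ is closed. Since $k$ is a limit of sums of units, we get $k=k^*\equiv-k$. Hence $2k\in\mathcal L$, so $k\in\mathcal L$, which is the claim. ∎

## IV. Discussion

Nothing in this section is needed for the proof of Theorem 1.

### A. Role of the Norm

The proof in [1] chooses a network $r$ with $\|k/2-r\|\le\varepsilon/2$, and its last step uses the same bound for $k/2-r^*=(k/2-r)^*$. This is where invariance of the norm is assumed. The assumption cannot simply be dropped, even when $\mathcal F$ is a normed vector space that contains the networks and is closed under the mirror.

*Example 1:* Let $d=1$, let $\sigma$ be the logistic function, and put

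$$U=\{(x,y):0<y<x<1\},\qquad \|f\|=\sup_U\max(|f_\succ|,|f_\prec|).$$

Define $k_\succ(x,y)=1+\sqrt{x-y}$ if $x>y$, and $k_\succ(x,y)=0$ otherwise. Set $k_\prec(x,y)=k_\succ(y,x)$, so that $k^*=k$. Let $\mathcal F$ be the span of $k$ and the networks.

First, $\|\cdot\|$ is a norm on $\mathcal F$ in the strict sense. It is clearly finite. Suppose that $r+ck$ vanishes on $U$, where $r$ is a network. Then $c=0$, since the first derivatives of $r$ are bounded on $U$ and those of $k$ are not. It follows that $r=0$ everywhere, since $r$ is real analytic and $U$ is open.

Second, the networks are universal on $\mathcal F$. Indeed, logistic networks are uniformly dense in the continuous functions on $[0,1]^2$ [6], and $k$ agrees on $U$ with the continuous function $(1+\sqrt{|x-y|},\,0)$.

However, any CmpNN $h$ is continuous and satisfies $h^*=h$, so $h(\tfrac12,\tfrac12)=(a,a)$ for some $a$. Approaching this point from within $U$ gives

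$$\|k-h\|\ge\max(|1-a|,|a|)\ge\tfrac12 .$$

Thus, the conclusion of the theorem fails for every $\varepsilon<1/2$.

On the other hand, whenever the conclusion is true, it can be obtained from Theorem 1. For an arbitrary norm, define on $\mathcal V$ the invariant norm $\|f\|_s=\|f\|+\|f^*\|$.

*Corollary 1:* The CmpNNs approximate every member of $\overline{\mathcal F}$ in $\|\cdot\|$ if and only if the networks are universal on $\overline{\mathcal F}$ in $\|\cdot\|_s$.

*Proof:* For sufficiency, apply Theorem 1 to $\overline{\mathcal F}$ and $\|\cdot\|_s$, which dominates $\|\cdot\|$. For necessity, a CmpNN $h$ is a network, and $\|k-h\|_s=2\|k-h\|$ for $k\in\overline{\mathcal F}$. ∎

This covers the usual uniform and integral norms, even when the domain or the measure is not symmetric. Below, $\tau(x,y)=(y,x)$.

1. **Uniform norm on a compact set $K$**: If $\sigma$ is continuous and not a polynomial, networks approximate continuous functions uniformly on every compact set [10, Theorem 3.1]. Here $\|\cdot\|_s$ is equivalent to the uniform norm on $K\cup\tau K$. Hence, CmpNNs approximate every continuous $k=k^*$ on $K$.
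2. **$L^p(\mu)$ norm, with $1\le p<\infty$ and $\mu$ a Borel probability measure**: If $\sigma$ is bounded, monotone, and nonconstant, networks are dense in $L^p(\nu)$ for every finite Borel measure $\nu$ [11, Theorem 1]. Here $\|\cdot\|_s$ is equivalent to the norm of $L^p(\mu+\mu\circ\tau)$, and it is finite at every $k=k^*$ in $L^p(\mu)$. Hence, CmpNNs approximate every such $k$.

### B. Comparison with Other Proofs

The symmetrization proofs select an approximant, convert it into a weight-sharing network, and compare the errors before and after the conversion. The proof of Theorem 1 inspects the sharing rules for one neuron only, and replaces these three steps by the closedness of a subspace. Unlike [1], it also does not apply universality to $k/2$, which need not belong to the set $\mathcal F$.

The reduction to one output replaces $f$ by $Qf=(f_\succ,f_\succ\circ\tau)$. It does not cover all invariant norms, because $Q$ can turn small errors into large ones.

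*Example 2:* On continuous functions $[0,1]^2\to\mathbb R^2$, with the maximum norm on $\mathbb R^2$, consider the invariant norm

$$\|f\|=\|f+f^*\|_\infty+\|f-f^*\|_{L^1}.$$

Let $g$ be a continuous bump of height one, and put $f=(g,-g\circ\tau)$. Then $f^*=-f$, so $\|f\|=2\|f\|_{L^1}$, which tends to zero as the support of $g$ shrinks. Yet $\|Qf\|=2$ for every such bump.

Finally, if the limits in our proof are unwound, the averaged network $(r+r^*)/2$ reappears. The next result shows in what sense this is unavoidable.

*Proposition 1:* Let $\|\cdot\|$ be an invariant norm on $\mathcal V$ in the strict sense. Suppose that $k\in\overline{\mathcal F}$ is not a network, that $r$ is a network, and that $h\ne(r+r^*)/2$ is a CmpNN. Then there are equivalent invariant norms $\|\cdot\|'$ with $\|k-r\|'=\|k-r\|$ and with $\|k-h\|'$ arbitrarily large.

*Proof:* Put $q=2k-r-r^*$ and, for $t>0$, define

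$$\|f\|'=\|f\|+t\,\inf_{c\in\mathbb R}\|f+f^*-cq\|.$$

This norm is invariant and lies between $\|f\|$ and $(1+2t)\|f\|$. The infimum vanishes for $f=k-r$. If it vanished for $f=k-h$, then $2(k-h)=cq$ for some $c$, because a line is closed. In that case $2(1-c)k=2h-c(r+r^*)$ would be a network, forcing $c=1$ and $h=(r+r^*)/2$. Hence, the infimum is positive for $f=k-h$, and it suffices to let $t$ grow. ∎

Consequently, for such targets, averaging is the only conversion of networks into CmpNNs that ignores the norm and increases the error by at most a fixed factor in all invariant norms.

## V. Conclusion

The universality of the CmpNN follows from the fact that, modulo CmpNNs, a neuron is the negative of its dual. The argument places no condition on the activation function or on the targets beyond the universality of ordinary networks. Its only requirement on the norm is the continuity of the mirror, which is weaker than the invariance used in the original proof and cannot be omitted.
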